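# The Optimal Generalization Loss in High-Dimensional Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest generalization loss that a continual learner can guarantee in high-dimensional linear regression with $N$ gradient evaluations per task. The answer is an explicit recursion, exact for every $N$, every number of tasks $T$, and arbitrary teacher correlations. A momentum method attains it. On Gaussian data, no adaptive learner with the same budget improves on it, whatever its memory.

For i.i.d. teachers, the optimal fixed step size of Karpel and Soudry (2026) leaves an excess loss of order $\ln T/T$. We show that the optimum over all learners is asymptotically $K_N/T$, for an explicit constant $K_N$. As $N$ grows, $K_N$ decreases to the best constant possible with all the data stored. In contrast, the best schedules of early stopping and L2 regularization reach only $K_1/T$. Finally, a learner that keeps one vector between tasks attains $K_N/T$ for every bounded teacher sequence of the same spread, without any independence assumption on the teachers.

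## 1 Introduction

A continual learner sees tasks one at a time and is judged on all of them. Fitting a new task tends to damage what was learned before (McCloskey and Cohen, 1989). Two common remedies are to penalize movement away from the previous model (Kirkpatrick et al., 2017) and to stop training early on each task. Both can be analyzed precisely in linear regression, which has become a standard model of forgetting (Evron et al., 2022; Lin et al., 2023; Levinstein et al., 2025).

For noisy, high-dimensional tasks with i.i.d. teachers, Karpel et al. (2026) proved that the best fixed L2 strength is of order $T/\ln T$. Karpel and Soudry (2026, Theorem 2) proved that the best fixed step size for $N$ steps of gradient descent (GD) is of order $\ln T/(NT)$. They also showed that the two tuned methods agree up to $O(1/T)$.

These theorems optimize one number within one algorithm. They leave open how far either method is from the best use of the same gradients, or of the same data. We answer both questions in the same model. Our contributions are as follows.

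- We find the exact minimax loss among all learners that use $N$ gradients per task, for every horizon and every teacher correlation matrix (Theorem 1).
- For i.i.d. teachers, we show that the optimal excess loss is $(K_N+o(1))/T$. No estimator, even an offline one, has a constant below $K_\infty=\lim_N K_N$ (Theorem 2).
- We show that task-dependent step sizes or L2 strengths remove the logarithm but stop at $K_1/T$. This is strictly suboptimal whenever the teachers vary and $N\ge2$ (Theorem 3).
- We attain $K_N/T$ with $O(d)$ memory, without knowing $T$, and without the i.i.d. assumption. For Gaussian features, the dimension and the horizon may grow together (Theorem 4).

## 2 Setting: continual learning with a gradient budget

**Learning scheme.** Tasks $(X_t,y_t)\in\mathbb R^{n\times d}\times\mathbb R^n$ arrive for $t=1,\dots,T$, and a finished task cannot be revisited. With $v_x$ the feature variance, put
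$$\ell_t(w)=\frac{1}{2nv_x}\|X_tw-y_t\|^2 .$$
Our baselines are two schemes of Karpel and Soudry (2026), with parameters now allowed to depend on the task.

- *L2 regularization* takes $w_t$ to minimize $v_x\ell_t(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$.
- *Early-stopped GD* obtains $w_t$ from $w_{t-1}$ by $N_t$ gradient steps of size $\gamma_t$ on $v_x\ell_t$.

We optimize over the following class.

**Definition 1 ($N$-gradient learner).** During task $t$, the learner makes $N$ calls. In each call it chooses a query point $q$ and receives $\nabla\ell_t(q)$ and the residual $X_tq-y_t$. The query points and the output $w_T$ are arbitrary measurable functions of all earlier responses and an independent random seed.

This class includes momentum, adaptive step sizes, iterate averaging and the storage of all past gradients.

Our algorithms use constants $c>0$, $\sigma\ge0$ and a $T\times T$ matrix $R\succeq0$, all specified in Section 3. For $\rho\ge0$ with $\rho+\sigma>0$, define
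$$K_1(\rho)=\sigma+c\rho,\qquad K_{j+1}(\rho)=\sigma+c\,\frac{\rho K_j(\rho)}{\rho+K_j(\rho)}. \tag{1}$$
Starting from $C_0=R$, define
$$\rho_t=(C_{t-1})_{tt},\qquad \kappa_t=K_N(\rho_t),\qquad C_t=C_{t-1}-\frac{(C_{t-1})_{\cdot t}(C_{t-1})_{t\cdot}}{\rho_t+\kappa_t}. \tag{2}$$

Within a task we run approximate message passing (AMP; Donoho et al., 2009) with a linear denoiser, written here as a momentum method.

> **Algorithm 1: $\mathrm{Debias}_t(m,\rho)$**
>
> Set $u^{(0)}=m$, $v^{(0)}=0$, $\omega_0=0$, and $\omega_j=\rho/(\rho+K_j(\rho))$ for $j\ge1$. For $j=1,\dots,N$, compute
> $$q^{(j)}=m+\omega_{j-1}(u^{(j-1)}-m),\quad v^{(j)}=-\nabla\ell_t(q^{(j)})+c\,\omega_{j-1}v^{(j-1)},\quad u^{(j)}=q^{(j)}+v^{(j)}.$$
> Output $u^{(N)}$.

Across tasks, we combine the outputs by a Kalman filter or by a running mean.

> **Algorithm 2: Debiased filtering**
>
> Set $\hat w_i=w_0$ for $i=1,\dots,T$. For each task $t$, compute $\delta=\mathrm{Debias}_t(\hat w_t,\rho_t)-\hat w_t$, and then update
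> $$\hat w_i\leftarrow\hat w_i+\frac{(C_{t-1})_{it}}{\rho_t+\kappa_t}\,\delta\qquad\text{for all } i.$$
> Given task weights $\pi$, output $w_T=\sum_i\pi_i\hat w_i$.

> **Algorithm 3: Debiased averaging with parameter $\tau$**
>
> For each task $t$, set $w_t=w_{t-1}+\frac1t\big(\mathrm{Debias}_t(w_{t-1},\tau)-w_{t-1}\big)$.

## 3 Setup: high-dimensional data

**Data model.** We use the model of Karpel and Soudry (2026). The entries of $X_t$ are i.i.d. with mean zero, variance $v_x>0$ and a finite $4+\epsilon$ moment. Labels are $y_t=X_tw_t^\star+z_t$, where $z_t$ has mean zero and covariance $v_zI$. We also require $\|z_t\|^2/n\to v_z$ in probability, as holds for i.i.d. entries. The feature matrices, the noise vectors and the teacher sequence are mutually independent.

The initialization $w_0$ is deterministic. As $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, we assume
$$\langle w_s^\star-w_0,\;w_t^\star-w_0\rangle\xrightarrow{P}R_{st} \tag{3}$$
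for a deterministic matrix $R$. We set
$$c=\frac1\alpha,\qquad \sigma=\frac{v_z}{\alpha v_x}.$$
We assume that $\sigma>0$ or $R\succ0$, so that (2) is well defined.

**Evaluation metrics.** Fix a probability vector $\pi$ on the tasks. It is uniform unless stated otherwise.

**Definition 2 (Generalization and excess loss).** Let
$$G_T=\sum_i\pi_i\|w_T-w_i^\star\|^2,\qquad E_T=\Big\|w_T-\sum_i\pi_iw_i^\star\Big\|^2 .$$

We have $G_T=E_T+\min_w\sum_i\pi_i\|w-w_i^\star\|^2$. The last term does not depend on the learner, so minimizing $G_T$ is the same as minimizing $E_T$.

**Notations.** Except in Theorem 4(b), we first let $n,d\to\infty$ with $T$ and $N$ fixed. The symbols $o_P$ and $O_P$ refer to this limit.

## 4 The optimal generalization loss and its rate

**Theorem 1 (Optimal generalization loss).** Fix $T,N\ge1$ and any weights $\pi$. With $C_T$ from (2), let
$$E^\star_{T,N}=\pi^\top C_T\,\pi .$$

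(a) Algorithm 2 satisfies $E_T\xrightarrow{P}E^\star_{T,N}$.

(b) Suppose that features and noise are Gaussian, and that the joint law of the teachers is invariant under rotations about $w_0$. Then every sequence of $N$-gradient learners satisfies, for every $\epsilon>0$,
$$\mathbb P\big(E_T<E^\star_{T,N}-\epsilon\big)\to0 .$$

The proofs for this section are in Appendix A.

Applying one uniformly random rotation to all teachers makes their law invariant and preserves $R$. Hence $E^\star_{T,N}$ is the minimax excess loss over teachers with correlations $R$. For learners that commute with rotations, such as GD, the bound in (b) holds for every teacher sequence individually.

Algorithm 2 uses $R$ and $\sigma$. With one extra gradient per task, the same loss is attainable without knowing either (Appendix A.2).

We now turn to the setting in which the optimal fixed step size is known.

**Assumption 1 (i.i.d. teachers).** The teachers are i.i.d. with mean $w^\star$ and covariance $\Sigma$. We have $\|w^\star-w_0\|^2\to r>0$ and $\mathrm{Tr}\,\Sigma\to\tau$, with $\tau+\sigma>0$. The inner products in (3) are uniformly integrable.

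Taking expectations in (3) gives $R=r\mathbf 1\mathbf 1^\top+\tau I$. We abbreviate $K_N=K_N(\tau)$.

**Theorem 2 (Optimal rate and constant).** Under Assumption 1, the following hold.

(a) For every $N$, as $T\to\infty$,
$$E^\star_{T,N}=\frac{K_N+o(1)}{T}.$$

(b) The sequence $K_N$ is nonincreasing, with limit
$$K_\infty=\tfrac12\Big(K_1-\tau+\sqrt{(K_1-\tau)^2+4\sigma\tau}\Big).$$
Moreover, $K_N-K_\infty\le\zeta^{N-1}(K_1-K_\infty)$ with $\zeta=c\tau^2/(\tau+K_\infty)^2$. We have $\zeta<1$ unless $\sigma=0$ and $\alpha=1$.

(c) Let features and noise be Gaussian. Draw $w^\star\sim\mathcal N(w_0,\frac rdI)$, and then draw the teachers i.i.d. from $\mathcal N(w^\star,\frac\tau dI)$. For every $T$, every estimator with access to all the data satisfies
$$\liminf_{n,d\to\infty}\mathbb E\,E_T\ \ge\ \frac{K_\infty}{T+K_\infty/r}.$$

Thus, at order $1/T$, the cost of learning continually vanishes as the gradient budget grows.

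## 5 Early stopping and L2 regularization: when are they enough?

For early-stopped GD we consider the stable range $0<\gamma_tv_x<2/(1+\sqrt c)^2$. For either baseline, let $E_T^{\rm fix}$ be the infimum of the limiting excess loss over task-independent parameters. Let $E_T^{\rm sch}$ be the infimum over all deterministic schedules. Both may be tuned to $T$ and to the model. The number of GD steps may be either prescribed or optimized.

**Theorem 3 (Best fixed strength and best schedule).** Under Assumption 1, both baselines satisfy
$$E_T^{\rm fix}=\Big(\frac{\tau+K_1}{4}+o(1)\Big)\frac{\ln T}{T},\qquad E_T^{\rm sch}=\frac{K_1+o(1)}{T}.$$
The second value is attained by schedules with $\lambda_t\sim v_xt$ or $\gamma_t\sim1/(N_tv_xt)$.

The proof is in Appendix B. The table collects the leading terms.

| Class of learners | Best excess loss |
|---|---|
| Fixed step size or fixed L2 strength | $\frac{\tau+K_1}4\cdot\frac{\ln T}T$ |
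| Any schedule of early stopping or L2 strength | $K_1/T$ |
| All $N$-gradient learners | $K_N/T$ |
| All estimators, with all data stored | $K_\infty/T$ |

For a single teacher ($\tau=0$), every $K_N$ equals $\sigma$, so a schedule is enough. If $\tau>0$, then $K_2<K_1$. In that case, two gradients per task beat every schedule of L2 regularization, even though each L2 problem is solved exactly.

The gap can be exponential in the budget. Without label noise, (1) gives
$$K_N=\frac{\tau}{\alpha+\alpha^2+\dots+\alpha^N}.$$
For $\alpha=2$ and $N=10$, the best schedule has asymptotically $1023$ times the optimal excess loss.

## 6 Beyond i.i.d. teachers: the optimal constant persists

For arbitrary teachers, define the *spread*
$$\tau_T=\frac1T\mathrm{Tr}\,R-\frac1{T^2}\mathbf 1^\top R\,\mathbf 1 .$$
It is the limiting mean squared distance of the teachers from their average.

**Theorem 4 (Arbitrary teachers, one stored vector).** Run Algorithm 3 with a parameter $\tau\ge0$ such that $\tau+\sigma>0$. Let $A_N>0$ be the constant of Lemma 2 for $\rho=\tau$.

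(a) If $R_{tt}\le D^2$ for all $t$, then $E_T$ converges in probability to
$$\frac{K_N(\tau)+A_N(\tau_T-\tau)}{T}+O\Big(\frac{\ln T}{T^2}\Big).$$
The implied constant depends only on $N,c,\sigma,\tau,D$.

(b) Let the features be Gaussian and $\mathbb E\|w_t^\star-w_0\|^2\le D^2$ for all $t$. Replace the step $1/t$ by $1/(\eta_dt)$, where $\eta_d\to1$ is the deterministic factor defined in Appendix C. Then, as $d,T\to\infty$ at any relative rate with $n/d\to\alpha$,
$$T\,\mathbb E\,E_T=K_N(\tau)+A_N(\tau_T-\tau)+o(1).$$
Here $\tau_T$ denotes the expected spread in dimension $d$.

Take $D^2>\tau$, and apply Theorems 1 and 2 with $r=D^2-\tau$. Together with (a), they show that $(K_N(\tau)+o(1))/T$ is the minimax excess loss over all sequences with $R_{tt}\le D^2$ and spread at most $\tau$. So i.i.d. teachers are already the hardest case at this order.

Karpel and Soudry (2026) also study sinusoidal teachers, evaluated at the phase of the last task. When $\sigma>0$, every fixed step size leaves a loss that is bounded away from zero. The optimal loss tends to zero.

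**Corollary 1 (Sinusoidal teachers).** Let $w_t^\star=a+\sin(2\pi ft)\,b$ with $2f\notin\mathbb Z$. Suppose that $\sigma>0$ and that the Gram matrix of $(a-w_0,b)$ has a positive definite limit. With all the weight on task $T$, for every $N$,
$$E^\star_{T,N}=\frac\sigma T\big(1+2\sin^2(2\pi fT)+o(1)\big).$$

Both proofs are in Appendix C.

## 7 Related work and discussion

**Summary.** The logarithm in the loss of the best fixed step size comes from holding the step size fixed. A further constant factor is lost by the form of the two baseline updates. Debiasing each task and averaging the results removes both losses.

**Regularization schedules.** That steps of order $1/t$ give a $1/T$ error is classical in stochastic approximation, which goes back to Robbins and Monro (1951). Levinstein et al. (2025) remove a logarithm in continual regression by increasing the regularization. Their bounds are worst-case over the features and assume jointly realizable tasks. For a single teacher, Zhao et al. (2024) match the order of an offline oracle with matrix-valued regularizers, and Zhao et al. (2025) compute the limiting risk of task-dependent ridge strengths. A recent preprint (arXiv:2612.43520) bounds current-task error under drift and limited computation, up to constant factors.

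**Message passing.** Algorithm 1 and recursion (1) are known. The recursion is the AMP state evolution for a Gaussian prior (Bayati and Montanari, 2011). It also describes reduced-rank linear receivers (Honig and Xiao, 2001), and its fixed point is that of Tse and Hanly (1999).

For a single teacher, Algorithm 2 is the Gaussian case of Mini-AMP (Manoel et al., 2017). That work studies optimality among procedures that pass only coordinate-wise marginals between batches. AMP for time-varying signals appears in Ziniel and Schniter (2013) and Ma et al. (2019). Averaging debiased estimates is standard in distributed regression (Lee et al., 2017). Our contribution is to prove that these ingredients are exactly optimal for continual regression with varying teachers, against learners with unrestricted memory.

**Lower bounds.** The closest results to Theorem 1(b) are those of Celentano et al. (2020) and Montanari and Wu (2022). They prove that AMP is optimal among first-order methods on one data set. They allow general product priors and nonlinear functions of the residual, but require regular update maps. We allow arbitrary measurable learners and sequences of correlated tasks.

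Our proof shares the orthogonalization idea of Montanari and Wu. It also uses Gaussian conditioning (Bolthausen, 2014), which underlies matrix-vector query bounds as well (Braverman et al., 2020). The hierarchical model in Theorem 2(c) was studied by Konobeev et al. (2021), for transfer to a new task under a fixed design.

**Future directions.** Our results are theoretical and assume isotropic features. The lower bounds assume Gaussian data, and Theorem 1(b) keeps $T$ and $N$ fixed as $d$ grows. Unknown feature covariances, structured teachers and replay are natural next cases.

## References

- Bai, Miao and Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*
- Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
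- Braverman, Hazan, Simchowitz and Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- Celentano, Montanari and Wu (2020). The estimation error of general first order methods. *COLT*.
- Donoho, Maleki and Montanari (2009). Message-passing algorithms for compressed sensing. *PNAS*.
- *Drift, computation, and prediction: toward an optimization foundation for continual learning.* arXiv:2612.43520.
- Evron, Moroshko, Ward, Srebro and Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- Honig and Xiao (2001). Performance of reduced-rank linear interference suppression. *IEEE Trans. Inf. Theory*.
- Karpel, Moroshko, Levinstein, Meir, Soudry and Evron (2026). Optimal L2 regularization in high-dimensional continual linear regression. *ALT*.
- Karpel and Soudry (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.
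- Kirkpatrick et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS*.
- Konobeev, Kuzborskij and Szepesvári (2021). A distribution-dependent analysis of meta-learning. *ICML*.
- Lee, Liu, Sun and Taylor (2017). Communication-efficient sparse regression. *JMLR*.
- Levinstein et al. (2025). Optimal rates in continual linear regression via increasing regularization. *NeurIPS*.
- Lin, Ju, Liang and Shroff (2023). Theory on forgetting and generalization of continual learning. *ICML*.
- Ma, Zhou, Rush, Baron and Needell (2019). An approximate message passing framework for side information. arXiv:1807.04839.
- Manoel, Krzakala, Tramel and Zdeborová (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
- McCloskey and Cohen (1989). Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*.
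- Montanari and Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Robbins and Monro (1951). A stochastic approximation method. *Ann. Math. Statist.*
- Tse and Hanly (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory*.
- Yin, Bai and Krishnaiah (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*.
- Zhao, Wang, Huang and Lin (2024). A statistical theory of regularization-based continual learning. *ICML*.
- Zhao, Su and Yang (2025). High-dimensional asymptotics of generalization performance in continual ridge regression. arXiv:2508.15494.
- Ziniel and Schniter (2013). Dynamic compressive sensing of time-varying signals via approximate message passing. *IEEE Trans. Signal Process.*

## Appendix A. Proofs for Section 4

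In all proofs, we translate so that $w_0=0$ and divide the data by $\sqrt{v_x}$. The features then have variance $1$ and the noise has variance $\nu=v_z/v_x$, so $\sigma=c\nu$.

Let $S_t=X_t^\top X_t/n$ and $s_\pm=(1\pm\sqrt c)^2$. The Marchenko–Pastur law $\mu$ has density $\sqrt{4c-(s-1-c)^2}/(2\pi cs)$ on $[s_-,s_+]$, with any remaining mass at zero. Its mean is $1$ and its variance is $c$. The measure $\tilde\mu(ds)=s\,\mu(ds)$ is the semicircle law with mean $1+c$ and variance $c$.

### A.1 Auxiliary lemmas and definitions

For a continuous function $g$ on $[0,\infty)$, define
$$\eta=\int sg\,d\mu,\qquad A=\int(sg-\eta)^2d\mu,\qquad B=\int sg^2d\mu. \tag{4}$$

**Lemma 1 (One linear update).** Suppose that $(m,a,w_t^\star)$ is independent of $(X_t,z_t)$, that $\|w_t^\star-m\|^2\xrightarrow{P}x$, and that $\|a\|=O_P(1)$. Then
$$-g(S_t)\nabla\ell_t(m)=\eta\,(w_t^\star-m)+\varepsilon,\qquad \langle\varepsilon,a\rangle\xrightarrow{P}0,\qquad\|\varepsilon\|^2\xrightarrow{P}Ax+\sigma B .$$

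*Proof.* Drop the index $t$. We use two published facts, both holding almost surely.

- $\|S\|\to s_+$ (Yin et al., 1988).
- For any deterministic sequence of unit vectors, the spectral measure of $S$ at that vector converges weakly to $\mu$ (Bai et al., 2007, Theorem 1).

By conditioning and polarization, they give
$$a^\top f(S)b-\langle a,b\rangle\int f\,d\mu\xrightarrow{P}0 \tag{5}$$
for continuous $f$ and any pair $(a,b)$ of norm $O_P(1)$ independent of $X$. Applied to $X^\top$, they give the same statement for $\underline S=XX^\top/n$, with limit law $c\mu+(1-c)\delta_0$.

With $\theta=w^\star-m$, we have
$$\varepsilon=(Sg(S)-\eta I)\theta+g(S)X^\top z/n .$$
By (5), the first term has squared norm tending to $Ax$, and its inner product with $a$ tends to zero. The second term has squared norm $z^\top\underline S\,g(\underline S)^2z/n\xrightarrow{P}\nu cB$.

Given everything except $z$, the inner product of the second term with $a$, or with the first term, has mean zero and variance $O_P(1/n)$. These inner products therefore vanish in probability. ∎

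**Lemma 2 (The inner routine).** There is a polynomial $g_N$ such that
$$\mathrm{Debias}_t(m,\rho)=m-g_N(S_t)\nabla\ell_t(m).$$
Its constants (4) satisfy $\eta=1$ and $A_N\rho+\sigma B_N=K_N(\rho)$. They are given by $A_1=c$, $B_1=1$ and
$$A_{j+1}=c(1-\omega_j)^2+c\,\omega_j^2A_j,\qquad B_{j+1}=1+c\,\omega_j^2B_j. \tag{6}$$

*Proof.* Since $\nabla\ell_t(q)=\nabla\ell_t(m)+S_t(q-m)$, Algorithm 1 gives $u^{(j)}=m-g_j(S_t)\nabla\ell_t(m)$, where $g_0=0$, $g_1=1$ and
$$g_{j+1}=1+\omega_j\big[(1+c-s)g_j-c\,\omega_{j-1}g_{j-1}\big].$$
Let $U_{-1}=0$, $U_0=1$ and $U_{i+1}=(1+c-s)U_i-cU_{i-1}$. These are rescaled Chebyshev polynomials of the second kind, and $\int U_iU_k\,d\tilde\mu=c^i\delta_{ik}$.

We claim that $g_j=\sum_{i<j}\xi_{j,i}U_i$, where $\xi_{j,0}=1$ and $\xi_{j+1,i+1}=\omega_j\xi_{j,i}$. If this holds up to $j$, then
$$(1+c-s)g_j=\sum_i\xi_{j,i}U_{i+1}+c\,\omega_{j-1}g_{j-1},$$
which gives the claim for $j+1$.

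Set $\xi_{j,i}=0$ for $i\ge j$. Orthogonality gives $\eta=\int g_j\,d\tilde\mu=1$ and $B_j=\sum_ic^i\xi_{j,i}^2$. It also gives
$$A_j=\int sg_j^2\,d\tilde\mu-1=(1+c)B_j-2\sum_ic^{i+1}\xi_{j,i}\xi_{j,i+1}-1=\sum_ic^{i+1}(\xi_{j,i}-\xi_{j,i+1})^2 .$$
These formulas imply (6).

Hence $V_j=A_j\rho+\sigma B_j$ satisfies $V_1=K_1(\rho)$ and
$$V_{j+1}=\sigma+c\big[(1-\omega_j)^2\rho+\omega_j^2V_j\big].$$
If $V_j=K_j(\rho)$, the bracket equals $\rho V_j/(\rho+V_j)$. So $V_{j+1}=K_{j+1}(\rho)$. ∎

The next two lemmas assume the hypotheses of Theorem 1(b), with $n,d>2NT$. The *transcript* consists of the learner's seed and all queries and responses so far.

Let $\mathcal V$ be the span of all query points and gradients so far, over all tasks. Let $P$ be the orthogonal projection onto $\mathcal V^\perp$, and set
$$\hat C_{ik}=\langle Pw_i^\star,Pw_k^\star\rangle .$$
Each call enlarges $\mathcal V$ twice, first by its query point and then by its gradient. Adding a vector $h$ with $Ph\ne0$ changes $\hat C_{ik}$ to
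$$\hat C_{ik}-\frac{\langle Ph,w_i^\star\rangle\langle Ph,w_k^\star\rangle}{\|Ph\|^2}. \tag{7}$$
For $C\succeq0$ and $p\ge0$, define
$$\Phi_t(C,p)=C-\frac{p\,C_{\cdot t}C_{t\cdot}}{1+p\,C_{tt}} .$$

**Lemma 3 (Effect of a query point).** At the start, or after any completed call, adding to $\mathcal V$ a vector determined by the transcript changes $\hat C$ by $o_P(1)$.

*Proof.* Let an orthogonal matrix $O$ act on the problem instance by
$$(w_t^\star,X_t,z_t)_t\mapsto(Ow_t^\star,X_tO^\top,z_t)_t .$$
We claim that the law of the instance given the transcript is invariant under every $O$ that fixes $\mathcal V$ pointwise. This holds at the start by hypothesis.

Suppose it holds before a call at $q$. Let $\mathcal G$ be the compact group that fixes $\mathcal V$ and $q$ pointwise. An element $O\in\mathcal G$ leaves the residual unchanged and multiplies the gradient by $O$. Write $OY$ for this action on the response $Y$.

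Let $\mathbb Q_Y$ be a version of the conditional law of the instance given also $Y$. By invariance, $Y\mapsto O^{-1}\mathbb Q_{OY}$ is another version for each $O\in\mathcal G$. By Fubini's theorem, so is its average over the Haar measure of $\mathcal G$. This average is invariant under every element of $\mathcal G$ that fixes the new gradient, which proves the claim.

Now let $f\perp\mathcal V$ be a unit vector determined by the transcript. The claim gives
$$\mathbb E\big[\langle f,w_i^\star\rangle^2/\|w_i^\star\|^2\big]\le\frac1{d-2NT},$$
where $0/0=0$. The lemma follows from (7). ∎

**Lemma 4 (Effect of a gradient).** Fix a task $t$. There are random numbers $\beta_1,\dots,\beta_N$ with the following properties. For each $j$, evaluate $\hat C$ just after the $j$th query point of the task has been added.

(i) We have $\displaystyle\frac1c\sum_{i\le j}\beta_i^2\le\frac1{\sigma+c\,\hat C_{tt}}$.

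(ii) If $\beta_j=O_P(1)$, then adding the $j$th gradient turns $\hat C$ into $\Phi_t(\hat C,\beta_j^2/c)+o_P(1)$.

*Proof.* Write $z_t=\sqrt\nu\,\tilde z$, where $\tilde X=[X_t,\tilde z]$ is a standard Gaussian $n\times(d+1)$ matrix. Let $\Lambda$ delete the last coordinate. For the $j$th query point $q_j$, put $a_j=(w_t^\star-q_j,\sqrt\nu)$. Then
$$y_t-X_tq_j=\tilde Xa_j,\qquad-\nabla\ell_t(q_j)=\Lambda\tilde X^\top\tilde Xa_j/n .$$

*Orthogonalization.* If $a_j\in\mathrm{span}(a_1,\dots,a_{j-1})$, the new gradient already lies in $\mathcal V$. We then set $e_j=0$, $f_j=0$ and $\beta_j=0$, so that (ii) holds exactly.

Otherwise, let $e_j$ be the unit vector obtained from $a_j$ by Gram–Schmidt. Write $e_j=\sum_{i\le j}\lambda_{ji}a_i$ with the Gram–Schmidt coefficients, and set $\beta_j=\sum_i\lambda_{ji}$.

Let $Q_j$ project onto the orthogonal complement of $e_1,\dots,e_j$, and let $F_j$ project onto that of $f_1,\dots,f_j$. Here the vectors $f_j$ are defined recursively by
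$$\chi_j=\|F_{j-1}\tilde Xe_j\|,\qquad f_j=F_{j-1}\tilde Xe_j/\chi_j .$$

*Proof of (i).* Let $x=(Pw_t^\star,\sqrt\nu)$, so that $\|x\|^2=\hat C_{tt}+\nu$. Since $q_1,\dots,q_j\in\mathcal V$, we have $\langle a_i,x\rangle=\|x\|^2$ for all $i\le j$. Hence $\langle e_i,x\rangle=\beta_i\|x\|^2$. Bessel's inequality gives $\sum_{i\le j}\beta_i^2\|x\|^4\le\|x\|^2$, which is (i). If $x=0$, the bound is vacuous.

*Gaussian conditioning.* Let $\mathcal F_j$ be generated by the teachers, the seed, the data of earlier tasks, and the vectors $\tilde Xe_i$ and $\tilde X^\top f_i$ for $i\le j$. Since $\tilde Xa_i\in\mathrm{span}(f_1,\dots,f_i)$, the first $j$ responses are $\mathcal F_j$-measurable. So are $q_{j+1}$ and $e_{j+1}$.

We show by induction that, given $\mathcal F_j$, the block $F_j\tilde XQ_j$ is a standard Gaussian map between the ranges of $Q_j$ and $F_j$. Assume this for $j-1$, and suppose $e_j\neq0$.

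1. The vector $(I-F_{j-1})\tilde Xe_j$ is already $\mathcal F_{j-1}$-measurable.
2. The column $F_{j-1}\tilde Xe_j$ is standard Gaussian in the range of $F_{j-1}$ and independent of $F_{j-1}\tilde XQ_j$. It determines $f_j$ and $\chi_j$.
3. Given this column, the row $f_j^\top\tilde XQ_j$ and the block $F_j\tilde XQ_j$ are independent and standard Gaussian.

Also, $f_j\perp\tilde Xe_i$ for $i<j$. This completes the induction and gives
$$\tilde X^\top f_j=\chi_je_j+Q_jg_j. \tag{8}$$
Here $g_j\sim\mathcal N(0,I_{d+1})$ can be taken independent of $\mathcal F_{j-1}$. Conditionally, $\chi_j^2$ is chi-squared with between $n-N$ and $n$ degrees of freedom.

*Proof of (ii).* The coefficient of $f_j$ in $\tilde Xa_j$ is $\langle a_j,e_j\rangle\chi_j$, which is nonzero almost surely. By induction, the first $j$ gradients of the task therefore span the same space as the vectors $h_i=\Lambda\tilde X^\top f_i/\sqrt n$, $i\le j$. So adding the $j$th gradient is the same as adding $h_j$.

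Since $P\Lambda e_j=\beta_jPw_t^\star$, equation (8) gives
$$Ph_j=\frac{\chi_j}{\sqrt n}\,\beta_jPw_t^\star+\frac{Lg_j}{\sqrt n},\qquad L=P\Lambda Q_j .$$
The matrix $L$ is an $\mathcal F_{j-1}$-measurable contraction with $d-2NT-N\le\|L\|_F^2\le d$. Chebyshev's inequality gives
$$\chi_j^2/n\xrightarrow{P}1,\qquad\|Lg_j\|^2/n\xrightarrow{P}c,\qquad\langle Lg_j,w_i^\star\rangle/\sqrt n\xrightarrow{P}0 .$$
If $\beta_j=O_P(1)$, it follows that
$$\langle Ph_j,w_i^\star\rangle=\beta_j\hat C_{it}+o_P(1),\qquad\|Ph_j\|^2=\beta_j^2\hat C_{tt}+c+o_P(1).$$
Substituting into (7) proves (ii). ∎

### A.2 Proof of Theorem 1: the optimal generalization loss

**Part (a).** Let $\delta_i=w_i^\star-\hat w_i$. We show by induction that after task $t$, the Gram matrix of the $\delta_i$ converges in probability to $C_t$. For $t=0$, this is (3).

Before task $t$, the $\delta_i$ are independent of $(X_t,z_t)$, and $\|\delta_t\|^2\xrightarrow{P}\rho_t$. By Lemmas 1 and 2, the vector $\delta$ in Algorithm 2 equals $\delta_t+\varepsilon$. Here $\|\varepsilon\|^2\xrightarrow{P}\kappa_t$ and $\langle\varepsilon,\delta_i\rangle\xrightarrow{P}0$ for all $i$.

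The new errors are
$$\delta_i-\frac{(C_{t-1})_{it}}{\rho_t+\kappa_t}(\delta_t+\varepsilon).$$
Expanding their inner products gives (2). Finally, $E_T=\|\sum_i\pi_i\delta_i\|^2\xrightarrow{P}\pi^\top C_T\pi$.

**Part (b).** For $p\in[0,\infty)^T$, let
$$\mathcal C(p)=R^{1/2}\big(I+R^{1/2}\mathrm{diag}(p)R^{1/2}\big)^{-1}R^{1/2}.$$
This map is continuous, and nonincreasing in each coordinate for the positive semidefinite order. By the Sherman–Morrison formula, increasing $p_t$ by $s$ turns $\mathcal C(p)$ into $\Phi_t(\mathcal C(p),s)$.

With the convention $1/K_0=0$, set
$$p^{t,j}=\big(1/\kappa_1,\dots,1/\kappa_{t-1},\,1/K_j(\rho_t),\,0,\dots,0\big).$$
These vectors are finite, because $\sigma>0$ or every $\mathcal C(p)$ is positive definite. We have $\mathcal C(p^{t,N})=C_t$. By (1), we also have
$$\sigma+c\,\mathcal C(p^{t,j-1})_{tt}=\sigma+\frac{c\rho_t}{1+\rho_t/K_{j-1}(\rho_t)}=K_j(\rho_t)>0. \tag{9}$$

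Let $\hat p_s$ be the sum of $\beta^2/c$ over the calls made so far in task $s$. We claim that after call $j$ of task $t$,
$$\hat C=\mathcal C(\hat p)+o_P(1),\qquad\hat p\le p^{t,j}+o_P(1)\ \text{ coordinatewise}. \tag{10}$$
This holds at the start by (3). Since $p^{t,N}=p^{t+1,0}$, it suffices to pass from $j-1$ to $j$.

By Lemma 3, adding the query point preserves (10) for $j-1$. Monotonicity and continuity of $\mathcal C$ then give
$$\hat C_{tt}\ge\mathcal C(p^{t,j-1})_{tt}-o_P(1).$$
By Lemma 4(i) and (9), the updated $\hat p_t$ is at most $1/K_j(\rho_t)+o_P(1)$. This is the second half of (10), and it shows that $\beta_j=O_P(1)$. The first half follows from Lemma 4(ii) and the uniform continuity of $\Phi_t$ on compact sets.

After the last call, add the output $w_T$ to $\mathcal V$ and apply Lemma 3 once more. Since $Pw_T=0$,
$$E_T\ge\Big\|P\sum_i\pi_iw_i^\star\Big\|^2=\pi^\top\hat C\pi\ge\pi^\top C_T\pi-o_P(1).\qquad∎$$

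**Unknown parameters.** Begin each task with an extra call at $w_0$, and let $b_t=\nabla\ell_t(w_0)$. Lemma 1 with $g=1$, together with the law of large numbers, gives
$$\langle b_s,b_t\rangle\xrightarrow{P}R_{st}\ \ (s\ne t),\qquad\|b_t\|^2\xrightarrow{P}(1+c)R_{tt}+\sigma,\qquad2c\,\ell_t(w_0)\xrightarrow{P}cR_{tt}+\sigma .$$
Thus $\sigma$ and the leading $t\times t$ block of $R$ can be estimated consistently before Algorithm 1 is run on task $t$.

At that time, $\hat w_t$ is a linear combination of earlier outputs of Algorithm 1. Its coefficients and the weights $\omega_j$ are rational functions of these estimable quantities, continuous at the true values. The final output is a polynomial in all such scalars, with vector coefficients of norm $O_P(1)$. Substituting the estimates therefore changes it by $o_P(1)$.

### A.3 Proof of Theorem 2: the optimal rate and constant

**Part (a).** By (2), $C_t$ is the posterior covariance of $\theta\sim\mathcal N(0,R)$ after observing $\theta_s$ in independent Gaussian noise of variance $\kappa_s$, for $s\le t$.

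Write $\theta_t=\theta_0+\xi_t$, with independent terms of variances $r$ and $\tau$. Let $\psi_t$ be the posterior variance of $\theta_0$. Then
$$\frac1{\psi_t}=\frac1r+\sum_{s\le t}\frac1{\tau+\kappa_s},\qquad\rho_t=\tau+\psi_{t-1}.$$

Put $\phi_T=\frac1T\sum_t\kappa_t/(\tau+\kappa_t)$. Given the observations and $\theta_0$, the average $\frac1T\sum_{t=1}^T\theta_t$ has variance $\tau\phi_T/T$. Its conditional mean is affine in $\theta_0$ with slope $\phi_T$. The law of total variance gives, for every $T$,
$$E^\star_{T,N}=\frac{\tau\phi_T}{T}+\psi_T\phi_T^2 .$$

Since $\kappa_t\le\sigma+c(\tau+r)$, we have $\psi_t\to0$, and hence $\kappa_t\to K_N$. It follows that $T\psi_T\to\tau+K_N$ and $\phi_T\to K_N/(\tau+K_N)$. Therefore
$$TE^\star_{T,N}\to\frac{\tau K_N+K_N^2}{\tau+K_N}=K_N .$$

**Part (b).** Let $F(K)=\sigma+c\tau K/(\tau+K)$, which is nondecreasing and at most $K_1$. With $x=\tau+K$, the equation $F(K)=K$ reads
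$$x^2-(\tau+K_1)x+c\tau^2=0. \tag{11}$$
Its larger root is $\tau+K_\infty$. So the iterates $K_{j+1}=F(K_j)$ decrease to $K_\infty$. Moreover,
$$K_{j+1}-K_\infty=\frac{c\tau^2(K_j-K_\infty)}{(\tau+K_j)(\tau+K_\infty)}\le\zeta\,(K_j-K_\infty).$$
The number $\zeta$ is the ratio of the smaller root of (11) to the larger. The discriminant $(K_1-\tau)^2+4\sigma\tau$ vanishes only when $\sigma=0$ and $c=1$.

**Part (c).** Let $H_t=S_t(\tau S_t+\frac{\nu d}{n}I)^{+}$, where $+$ denotes the pseudoinverse. Put $\bar H=\frac1T\sum_tH_t$ and $\epsilon=1/(rT)$.

Given the data, $w^\star$ has covariance $\frac1{dT}(\epsilon I+\bar H)^{-1}$. Given also $w^\star$, the teachers are independent with covariances $\frac\tau d(I-\tau H_t)$. Their conditional means are affine in $w^\star$ with slopes $I-\tau H_t$.

The posterior covariance of the average teacher therefore has trace
$$\frac1{dT}\mathrm{Tr}\big[\tau(I-\tau\bar H)+(I-\tau\bar H)^2(\epsilon I+\bar H)^{-1}\big]=\frac{1+\tau\epsilon}{T}\cdot\frac1d\mathrm{Tr}\,\varphi(\bar H),$$
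where
$$\varphi(x)=\frac{1-\tau x}{\epsilon+x}=\frac{1+\tau\epsilon}{\epsilon+x}-\tau .$$
The function $\varphi$ is convex. By Jensen's inequality, every estimator satisfies
$$\mathbb E\,E_T\ge\frac{1+\tau\epsilon}T\,\varphi(J_d),\qquad J_d=\frac1d\,\mathbb E\,\mathrm{Tr}\,H_1 .$$

We claim that $J_d\to1/(\tau+K_\infty)$. If $\sigma>0$, the Marchenko–Pastur theorem and the Stieltjes transform of the semicircle law give
$$J_d\to\int\frac{d\tilde\mu(s)}{\tau s+\sigma}=\frac{2}{\tau+K_1+\sqrt{(\tau+K_1)^2-4c\tau^2}}=\frac1{\tau+K_\infty}.$$
If $\sigma=0$, then $J_d=\min(n,d)/(\tau d)$ and $\tau+K_\infty=\tau\max(1,c)$, so the claim holds again.

The lower bound thus converges to
$$\frac{K_\infty}{T+K_\infty/(r+\tau/T)}\ge\frac{K_\infty}{T+K_\infty/r}.\qquad∎$$

## Appendix B. Proofs for Section 5

### B.1 An auxiliary lemma

After rescaling, $\gamma$ stands for $\gamma v_x$ and $\lambda$ for $\lambda/v_x$. Both baselines have the form $w_t=w_{t-1}-g(S_t)\nabla\ell_t(w_{t-1})$, with
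$$g(s)=\frac1{s+\lambda}\qquad\text{or}\qquad g(s)=\gamma\sum_{k<N}(1-\gamma s)^k .$$

**Lemma 5.** For these functions, the constants (4) satisfy $0<\eta\le1+1/s_+$ and $B\ge\eta^2$. Along any sequence of parameters with $\eta\to0$, we have
$$A/\eta^2\to c,\qquad B/\eta^2\to1 .$$
Along such a sequence, $\eta\sim1/\lambda$ for L2 regularization and $\eta\sim N\gamma$ for GD.

*Proof.* The bound $B\ge\eta^2$ is Jensen's inequality for $\tilde\mu$. For L2 regularization, $0<\eta<1$, and $\eta\to0$ forces $\lambda\to\infty$.

For GD, $sg(s)=1-(1-\gamma s)^N$ is positive on $(0,s_+]$, so $\eta>0$. On this interval,
$$(1-\gamma s)^N\ge\min(0,\,1-2s/s_+)\ge-s/s_+,$$
which gives $\eta\le1+1/s_+$.

Fix an interval $[s_1,s_2]\subset(0,s_+)$ of positive $\mu$-measure. Treating the cases $\gamma s\le1$ and $\gamma s>1$ separately, we find that on this interval
$$sg(s)\ge\min\big(1-e^{-N\gamma s_1},\ 2-2s_2/s_+\big).$$
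So $\eta\to0$ forces $N\gamma\to0$.

In the two cases, $\lambda g$ or $g/(N\gamma)$ tends to $1$ uniformly on $[0,s_+]$. The limits follow because $\mu$ has mean $1$ and variance $c$. ∎

### B.2 Proof of Theorem 3: the best fixed strength and the best schedule

Let $\eta_t,A_t,B_t$ be the constants (4) for task $t$. Put $a_t=A_t/\eta_t^2$ and $b_t=B_t/\eta_t^2$. Define
$$\Pi_t=\prod_{s=t+1}^T(1-\eta_s),\qquad x_t=\eta_t\Pi_t,$$
so that $\sum_tx_t=1-\Pi_0$.

By Lemma 1, $w_t=(1-\eta_t)w_{t-1}+\eta_tw_t^\star+\varepsilon_t$. The vector $\varepsilon_t$ is asymptotically orthogonal to all teachers and to all earlier $\varepsilon_s$. Unrolling the recursion and using $R=r\mathbf 1\mathbf 1^\top+\tau I$, we find that $E_T$ converges in probability to
$$e_T=r\Pi_0^2+\tau\sum_t\Big(x_t-\frac1T\Big)^2+\sum_tx_t^2\big[a_t(\tau+\psi_{t-1})+\sigma b_t\big]. \tag{12}$$
Here $\tau+\psi_{t-1}$ is the limit of $\|w_t^\star-w_{t-1}\|^2$. The same expansion gives $\psi_0=r$ and
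$$\psi_t=(1-\eta_t)^2\psi_{t-1}+\eta_t^2\big[\tau+a_t(\tau+\psi_{t-1})+\sigma b_t\big]\ge0 .$$

We record two consequences, with a constant $M$ that does not depend on $T$ or on the schedule. By Lemma 5, whenever $\eta_t$ is small enough,
$$\psi_t\le(1-\eta_t)\psi_{t-1}+M\eta_t^2. \tag{13}$$
Since $b_t\ge1$ and $\tau+\sigma>0$, equation (12) also gives
$$|\Pi_0|\le\sqrt{e_T/r},\qquad\max_t|x_t|\le1/T+M\sqrt{e_T}. \tag{14}$$

**Schedules: lower bound.** It suffices to consider schedules with $e_T=O(1/T)$. Fix $\delta\in(0,1-1/s_+)$, and call a task *large* if $\eta_t>\delta$. By Lemma 5, $|1-\eta_t|\le1$ for every task, and $|1-\eta_t|\le1-\delta$ for large tasks.

The $k$th large task, counted from the end, therefore has $|x_t|\le2(1-\delta)^{k-1}$. By (14), it also has $|x_t|=O(T^{-1/2})$. Dominated convergence shows that the sum of $|x_t|$ over large tasks tends to zero.

Since $\Pi_0\to0$, the remaining $x_t$ sum to $1-o(1)$. By Cauchy–Schwarz, their squares sum to at least $(1-o(1))/T$. For these tasks, the bracket in (12) is at least $K_1-\epsilon(\delta)$, where $\epsilon(\delta)\to0$ as $\delta\to0$ by Lemma 5. Hence $\liminf Te_T\ge K_1$.

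**Schedules: upper bound.** Choose parameters with $\eta_t=1/(t+t_0)$. This is possible by continuity when $t_0$ is a large constant. Then $x_t=1/(T+t_0)$ and $\Pi_0=t_0/(T+t_0)$, so the first two terms of (12) are $O(T^{-2})$.

By (13), $(t+t_0)\psi_t$ grows by at most $M/(t+t_0)$ at step $t$, so $\psi_t\to0$. The bracket in (12) therefore tends to $K_1$, and $Te_T\to K_1$. Lemma 5 gives the stated asymptotics of $\lambda_t$ and $\gamma_t$.

**Fixed parameters: lower bound.** It suffices to consider $e_T=O(\ln T/T)$. By (14), $\eta=x_T\to0$ and $(1-\eta)^{2T}=O(\ln T/T)$. Hence $\eta\ge(1-o(1))\ln T/(2T)$. Also,
$$\sum_tx_t^2=\frac{\eta(1-\Pi_0^2)}{2-\eta}\sim\frac\eta2,\qquad\sum_t\Big(x_t-\frac1T\Big)^2=\sum_tx_t^2+O(1/T).$$
Substituting into (12) gives $e_T\ge(\tau+K_1-o(1))\ln T/(4T)$.

**Fixed parameters: upper bound.** Take $\eta=\ln T/(2T)$, so that $\Pi_0^2\le1/T$. By (13), $\psi_t\le r(1-\eta)^t+M\eta$. Hence
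$$\sum_tx_t^2\psi_{t-1}\le r\eta(1-\eta)^{T-1}+M\eta^2=o(\eta).$$
Equation (12) now gives $e_T=(\tau+K_1+o(1))\,\eta/2$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 4: arbitrary teachers

**Part (a).** Let $\bar w_t^\star$ be the average of the first $t$ teachers, with $\bar w_0^\star=0$. By Lemmas 1 and 2,
$$\mathrm{Debias}_t(w_{t-1},\tau)=w_t^\star+\varepsilon_t,$$
where $\varepsilon_t$ is asymptotically orthogonal to all teachers and to all earlier $\varepsilon_s$. Therefore $w_t=\bar w_t^\star+\frac1t\sum_{s\le t}\varepsilon_s$.

Let $\Delta_t\le4D^2$ be the limit of $\|w_t^\star-\bar w_{t-1}^\star\|^2$. By induction, $\|w_t-\bar w_t^\star\|^2$ has a limit $e_t$ in probability, with $e_0=0$. Also $\|w_t^\star-w_{t-1}\|^2\xrightarrow{P}\Delta_t+e_{t-1}$. Lemma 1 then gives
$$t^2e_t=(t-1)^2e_{t-1}+A_N(\Delta_t+e_{t-1})+\sigma B_N. \tag{15}$$
Since $\prod_{k\ge1}(1+A_N/k^2)\le\exp(2A_N)$, it follows that
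$$t^2e_t\le\exp(2A_N)\,(4D^2A_N+\sigma B_N)\,t .$$
Thus $\sum_{t<T}e_t=O(\ln T)$.

The update formula for a sample variance gives $\sum_{t\le T}\frac{t-1}t\Delta_t=T\tau_T$. Hence $\sum_{t\le T}\Delta_t=T\tau_T+O(\ln T)$. Summing (15), we obtain
$$T^2e_T=T(A_N\tau_T+\sigma B_N)+O(\ln T).$$
The claim follows because $A_N\tau+\sigma B_N=K_N(\tau)$.

**Part (b).** For Gaussian features, rotation invariance makes $\mathbb E f(S_t)$ a multiple of $I$ for every polynomial $f$. The multiple converges to $\int f\,d\mu$. Define $\eta_d$ by
$$\mathbb E[S_tg_N(S_t)]=\eta_dI,$$
so that $\eta_d\to1$ by Lemma 2.

The modified algorithm still satisfies $w_t=\bar w_t^\star+\frac1t\sum_{s\le t}\varepsilon_s$, now with
$$\varepsilon_t=\big(\eta_d^{-1}S_tg_N(S_t)-I\big)(w_t^\star-w_{t-1})+\eta_d^{-1}g_N(S_t)X_t^\top z_t/n .$$
Given the teachers and the earlier tasks, $\varepsilon_t$ has mean exactly zero. Its conditional expected squared norm is
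$$A^{(d)}\|w_t^\star-w_{t-1}\|^2+\sigma B^{(d)},$$
where $A^{(d)}\to A_N$ and $B^{(d)}\to B_N$ do not depend on $t$.

So (15) holds exactly for expectations in dimension $d$, with $A^{(d)}$ and $B^{(d)}$ in place of $A_N$ and $B_N$. The estimates of part (a) are uniform in large $d$. They give
$$T\,\mathbb E\,E_T=A^{(d)}\tau_T+\sigma B^{(d)}+O(\ln T/T).$$
Since $\tau_T\le D^2$, the result follows. ∎

### C.2 Proof of Corollary 1: sinusoidal teachers

Let $M\succ0$ be the limiting Gram matrix of $(a-w_0,b)$, and put $\varphi_t=(1,\sin 2\pi ft)^\top$. Then $R_{st}=\varphi_s^\top M\varphi_t$. By (2) and the Sherman–Morrison formula,
$$(C_t)_{ii}=\varphi_i^\top\Big(M^{-1}+\sum_{s\le t}\frac{\varphi_s\varphi_s^\top}{\kappa_s}\Big)^{-1}\varphi_i .$$
Because $2f\notin\mathbb Z$, we have $\sum_{s\le t}\varphi_s\varphi_s^\top=t\,\mathrm{diag}(1,\tfrac12)+O(1)$.

The $\kappa_s$ are bounded, since $\sigma\le\kappa_s\le\sigma+c\rho_s$ and $\rho_s\le R_{ss}$. Hence $\rho_t=O(1/t)$, and so $\kappa_t\to\sigma$. Therefore
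$$T\,(C_T)_{TT}=\sigma\,\varphi_T^\top\mathrm{diag}(1,2)\,\varphi_T+o(1)=\sigma\big(1+2\sin^2(2\pi fT)\big)+o(1).\qquad∎$$
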